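\documentclass[12pt,draftcls,onecolumn,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\A}{\mathcal{A}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\MWM}{\mathrm{MWM}}
\newcommand{\off}{\mathrm{off}}

\begin{document}
\title{Nearly Optimal Online Basestation Allocation\\ under Random Arrivals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Online allocation of users to $m\ge2$ time-sharing basestations is studied when the rates are arbitrary, the number of users is known, and the arrival order is uniformly random. For the sum-rate, Thangaraj and Vaze obtained the competitive ratio $8m/(m-1)$ by a reduction to online matching, and an optimal matching algorithm lowers this to $em/(m-1)$. A randomized polynomial-time algorithm with ratio below $2.09\,m/(m-1)$ is derived here. It is also shown that no randomized algorithm has ratio below $1.93\,m/(m-1)$ once the number of users is large. For two basestations, the optimal ratio is shown to converge to $3.865\ldots$ as the number of users grows.
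\end{abstract}

\section{Introduction}
A basestation that divides its time equally among its users delivers the average of their rates. The sum-rate of a network of such basestations is neither monotone nor submodular in the allocation, which makes it hard to optimize when users must be placed irrevocably on arrival. Thangaraj and Vaze \cite{TV} introduced this problem and showed that, with $n$ users in adversarial order, deterministic algorithms lose a factor of order $n$. Their main result is that, in uniformly random order, the ratio $8m/(m-1)$ is achievable for $m$ basestations and arbitrary rates. Their HideAndSeek algorithm sets aside a random basestation for unwanted users and runs the matching algorithm of Korula and P\'al \cite{KP} on the others.

Substituting the $e$-competitive matching algorithm of Kesselheim et al.\ \cite{KRTV} gives $em/(m-1)$, the best earlier bound known to us. This route goes no further, because $e$ is optimal for matching. Time-sharing, however, allows something that matching forbids: a basestation that has accepted a weak user can recover part of the loss by also accepting a strong one. This was exploited in \cite{TV} for identical basestations. For arbitrary rates, the difficulty is that later users take time away from strong users who have already been placed.

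Several related problems also allow many arrivals at one server. (a) Under water-filling the utility is monotone and submodular, and greedy allocation is $2$-competitive \cite{TTV}. (b) In matching with free disposal, only the heaviest user at a server counts \cite{FKMMP,FH}. (c) In multiple-choice secretary problems, the solution is extracted at the end from a pool of candidates \cite{OS}. In all three, an additional user never reduces the value already collected, so these guarantees do not carry over to time-sharing.

We prove the following, always for known $n$, uniformly random order and no reassignments.
\begin{itemize}
\item For arbitrary rates, all $n$ and all $m\ge2$, a randomized algorithm has competitive ratio below $2.09\,m/(m-1)$ (Theorem~\ref{thm:main}). It can be implemented in polynomial time, although the degree of the polynomial is very large.
\item For each $m\ge2$, every randomized algorithm has ratio at least $(1.9329\ldots-o(1))\,m/(m-1)$ as $n\to\infty$ (Theorem~\ref{thm:lower}). Thus, for every $m$ and large $n$, our ratio is within $9\%$ of the optimum.
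\item The lower bound is asymptotically exact for $m=2$. It is also asymptotically exact for every $m$ when each user has a positive rate to at most one basestation (Theorem~\ref{thm:two}).
\end{itemize}

Our algorithm borrows several ideas. The hidden basestation is from \cite{TV}. Deciding from the unordered set of past users, and analysing the arrivals backwards, is from \cite{KRTV}; see also \cite{OS} for the use of dummy arrivals to fix the distribution of a server's load. Linear programs solved recursively over subsets of the observed elements appear in recent work on matroid secretary problems \cite{BDLSV}. Splitting the gain between the two ends of an edge is the primal-dual method of \cite{DJK}. The new ingredients are a bound on the damage that one later user can do to an average, and a system of fees that pays for this damage and then cancels from the analysis.

\section{Model and Preliminaries}
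\label{sec:model}
There are $n$ users and $m\ge2$ basestations. User $i$ has weight (rate) $w_{ij}\ge0$ to basestation $j$, and $W=(w_{ij})$. An allocation $\mathcal M$ partitions the users into sets $M_1,\dots,M_m$, and its time-sharing utility is
\[
TS(\mathcal M,W)=\sum_{j=1}^m\frac{1}{|M_j|}\sum_{i\in M_j}w_{ij}.
\]
Throughout, the average of an empty set is $0$, and $0/0=0$.

\subsection{Offline and online allocation}
Let $TS^*_\off(W)$ be the largest utility of any allocation, and let $\MWM(W)$ be the maximum weight of a matching between users and basestations. Keeping only the heaviest user at each basestation shows, as in \cite{TV}, that
\begin{equation}\label{eq:mwm}
TS^*_\off(W)\le\MWM(W).
\end{equation}
An online algorithm $\A$ knows $n$ and $m$, sees the rows of $W$ in uniformly random order, and allocates each user irrevocably on arrival. Writing $TS_\A(W)$ for its utility, its competitive ratio is
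\[
\eta(\A)=\sup_{W\ne0}\frac{TS^*_\off(W)}{\E[TS_\A(W)]},
\]
where the expectation is over the order and the random choices of $\A$. This is the quantity bounded in the analysis of HideAndSeek. Let $\eta^*(n,m)=\inf_\A\eta(\A)$.

\subsection{Three reductions}
\label{sec:red}
\emph{Rejection.} Choose a basestation $j_0$ uniformly at random, and say that a user is rejected if it is sent to $j_0$. Each edge of a maximum-weight matching avoids $j_0$ with probability $1-1/m$. Suppose an algorithm that may reject users earns, in expectation, $c$ times the maximum matching weight on the other basestations. Then
\begin{equation}\label{eq:hide}
\E[TS_\A(W)]\ge c\,\frac{m-1}{m}\,\MWM(W).
\end{equation}

\emph{Padding.} We may increase $n$ by simulating users with all weights zero at uniformly random positions. This leaves $\MWM(W)$ unchanged, and removing these users at the end lowers no average.

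\emph{Labels.} We may label the users by an independent uniformly random permutation. Conditioned on which user gets which label, the order is still uniform. A computation can therefore be made to depend on a \emph{set} of users and not on their order of arrival.

\section{Upper Bound on the Competitive Ratio}
\label{sec:upper}
Put $\rho=8/9$ and
\begin{equation}\label{eq:gamma}
\gamma=\frac15\sum_{d\ge1}\frac{(1-9^{-d})(\ln5)^d}{d\cdot d!}.
\end{equation}
The first seven terms show that $\gamma>0.4788$.

\begin{theorem}\label{thm:main}
For all $n$ and $m\ge2$, there is a randomized online algorithm $\A$ such that, for every nonnegative $W$ presented in uniformly random order,
\[
\E[TS_\A(W)]\ge\gamma\,\frac{m-1}{m}\,\MWM(W).
\]
For every fixed $\epsilon>0$, the same bound with $\gamma-\epsilon$ is achieved in polynomial time on rational weights. In particular, taking $\epsilon=0.0003$ gives a polynomial-time algorithm with competitive ratio below $2.09\,m/(m-1)$.
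\end{theorem}

We first study one basestation, then introduce the linear program that directs users to basestations, and finally combine the two. By \eqref{eq:hide} we may reject users. For the rest of this section, column $j_0$ is deleted from $W$, and $j$ ranges over the remaining basestations.

\subsection{A single basestation}
Each basestation uses the following \emph{filter}: accept an offered user if and only if its weight is at least the current average. The average therefore never decreases. Say that the filter is in state $(k,z)$ if it holds $k$ users of total weight $z$. Let $g(k,z;\sigma)$ be its final average when it starts in that state and is offered the sequence of weights $\sigma$.

For a set $S$ of users, let $P_\rho$ be the set of nonnegative arrays $x=(x_{ij})_{i\in S,j}$ with all row sums at most $1$ and all column sums at most $\rho$. For $x\in P_\rho$, put $X_j=\sum_ix_{ij}$ and
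\begin{equation}\label{eq:loss}
\ell_j(x)=\max_{u\ge0,\ N\in\{1,\dots,n\}}\ \frac1{N+1}\left[\sum_{i\in S}x_{ij}\min(u,w_{ij})-(\rho-X_j)\frac uN\right].
\end{equation}
The bracket is piecewise linear in $u$ and nonincreasing beyond $\max_iw_{ij}$, so it suffices to take $u\in\{0\}\cup\{w_{ij}:i\in S\}$. Hence $\ell_j$ is nonnegative and is the maximum of at most $n(n+1)$ affine functions of $x$.

The next lemma measures the benefit of replacing a user of weight zero either by a real user or by nobody. It shows that each later offer costs at most $\ell_j(x)/(k+1)$.

\begin{lemma}\label{lem:filter}
Let $x\in P_\rho$, let $k\ge0$, and let $\sigma$ be a sequence of nonnegative weights with $k+|\sigma|\le n$. Put $g_0=g(k+1,0;\sigma)$. Then
\begin{multline}\label{eq:filter}
\sum_ix_{ij}\big[g(k+1,w_{ij};\sigma)-g_0\big]+(\rho-X_j)\big[g(k,0;\sigma)-g_0\big]\\
\ge\frac1{k+1}\Big[\sum_ix_{ij}w_{ij}-|\sigma|\,\ell_j(x)\Big].
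\end{multline}
\end{lemma}
\begin{proof}
Suppose the run from $(k+1,0)$, which we call the first run, accepts $F$ entries of total weight $T$. Consider a second run from $(k',z)$, where $(k',z)$ is $(k,0)$ or $(k+1,w)$ with $w\ge0$. We claim that it accepts only entries that the first run accepts.

Assume this for a prefix of $\sigma$, on which the first run accepts $F'$ entries of total weight $T'$. An entry accepted only by the first run was below the second run's average when offered, and so is below its present average. Adding all such entries to the second run would not raise its average. That average is therefore at least
\[
\frac{z+T'}{k'+F'}\ge\frac{T'}{k+1+F'},
\]
and the right side is the first run's average. So the claim extends to the next entry. Applying the same bound to all of $\sigma$, and recalling that averages never decrease, we get
\[
g(k,0;\sigma)\ge\frac T{k+F},\qquad g(k+1,w;\sigma)\ge\max\Big\{\frac w{k+1},\frac{w+T}{k+1+F}\Big\}.
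\]
If $F=0$, then $g_0=0$ and \eqref{eq:filter} follows. Otherwise put $N=k+F$ and $u=(k+1)T/F$. Subtracting $g_0=T/(N+1)$ gives
\begin{align*}
g(k,0;\sigma)-g_0&\ge\frac1{k+1}\cdot\frac{Fu}{N(N+1)},\\
g(k+1,w;\sigma)-g_0&\ge\frac1{k+1}\Big[w-\frac{F\min(u,w)}{N+1}\Big].
\end{align*}
Now \eqref{eq:filter} follows from \eqref{eq:loss}, $\ell_j(x)\ge0$ and $F\le|\sigma|$.
\end{proof}

\subsection{A linear program with fees}
Given a set $S$, a number $h\ge0$ and \emph{fees} $f_{ij}\ge0$, we look for $x\in P_\rho$ and nonnegative numbers $\alpha_i,\beta_j$ such that
\begin{align}
\beta_j&\ge h\,\ell_j(x)&&\text{for all }j,\label{eq:lp1}\\
\alpha_i+\beta_j&\ge\rho hw_{ij}-f_{ij}&&\text{for all }i\in S\text{ and }j,\label{eq:lp2}\\
\sum_i\alpha_i+\sum_j\beta_j&\le\sum_{i,j}x_{ij}(hw_{ij}-f_{ij}).\label{eq:lp3}
\end{align}
This is a linear system of polynomial size. It divides the gain, net of fees, between users and basestations. We call $\beta_j$ the \emph{reserve} of basestation $j$; by \eqref{eq:lp1}, it covers the damage done by one later offer.

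\begin{lemma}\label{lem:lp}
The system \eqref{eq:lp1}--\eqref{eq:lp3} is feasible for every $h\ge0$ and all nonnegative fees.
\end{lemma}
\begin{proof}
Let $P_1$ be the polytope of fractional matchings between $S$ and the basestations. For $y\in P_1$, put $Y_j=\sum_iy_{ij}$ and $L_j=\sum_iy_{ij}w_{ij}$. Define
\[
\Gamma(x,y)=\sum_{i,j}x_{ij}(hw_{ij}-f_{ij})-\sum_{i,j}y_{ij}(\rho hw_{ij}-f_{ij})-h\sum_j(1-Y_j)\ell_j(x).
\]
We first show that for every $y\in P_1$ some $x\in P_\rho$ has $\Gamma(x,y)\ge0$. Take $x_{ij}=\theta_jy_{ij}$, where $\theta_j=1$ if $Y_j<\rho$ and $\theta_j=\rho/Y_j$ otherwise. Since $x\le y$, the fees contribute a nonnegative amount to $\Gamma$. It remains to check, for each $j$, that
\begin{equation}\label{eq:col}
(1-Y)\,\ell(x)\le(\theta-\rho)L,
\end{equation}
where the index $j$ is suppressed.

If $Y=0$, both sides vanish. If $Y\ge\rho$, then $\ell(x)\le\theta L$ and $(1-Y)\theta=\theta-\rho$, which gives \eqref{eq:col}. Suppose $0<Y<\rho$. Fix $u$ and $N$, and put $v=\min(u,L/Y)$. As $\sum_iy_i\min(u,w_i)\le Yv$ and $u\ge v$, the expression maximized in \eqref{eq:loss} is at most
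\[
v\,\frac{(N+1)Y-\rho}{N(N+1)}\ \stackrel{(a)}{\le}\ \frac{vY}{9(1-Y)}\ \le\ \frac{L}{9(1-Y)}.
\]
This gives \eqref{eq:col}, because $\theta-\rho=1/9$. After clearing denominators, $(a)$ follows from
\[
9(N+1)Y^2+(N^2-8N-17)Y+8\ge0.
\]
For $N=1$ the left side is $2(3Y-2)^2$. For $N=2$ it is $27Y^2-29Y+8$, and for $N\ge3$ it is at least $36Y^2-33Y+8$. The last two quadratics have negative discriminants.

The function $\Gamma$ is continuous, concave in $x$ and affine in $y$, and both domains are compact and convex. By the minimax theorem, a single $x\in P_\rho$ satisfies $\Gamma(x,y)\ge0$ for all $y\in P_1$. Put $c_{ij}=\rho hw_{ij}-f_{ij}-h\ell_j(x)$. Linear programming duality gives $\alpha_i,\beta'_j\ge0$ with $\alpha_i+\beta'_j\ge c_{ij}$ and
\[
\sum_i\alpha_i+\sum_j\beta'_j=\max_{y\in P_1}\sum_{i,j}y_{ij}c_{ij}\le\sum_{i,j}x_{ij}(hw_{ij}-f_{ij})-h\sum_j\ell_j(x).
\]
Setting $\beta_j=\beta'_j+h\ell_j(x)$ completes the proof.
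\end{proof}

\subsection{The algorithm}
By padding, assume that $n=5r_0$. Divide steps $r_0+1,\dots,n$ into consecutive blocks of equal length $b$. For two such steps, write $l\prec r$ if $l$ lies in an earlier block than $r$. Blocks serve only to limit the running time, and one may take $b=1$ on a first reading.

Let $\xi_l$, for $r_0<l\le n$, be independent Bernoulli variables with means $\rho/l$. Call $l$ \emph{active} if it is the first step of its block with $\xi_l=1$. Let $p_{r,k}$ be the probability that exactly $k$ steps before $r$ are active and none of them is in the block of $r$. Put
\[
h_r=\sum_{k\ge0}\frac{p_{r,k}}{k+1}\le1.
\]
These numbers do not depend on $W$ and are computed by dynamic programming.

We define a procedure $\textsc{Solve}(S)$, for $|S|=r>r_0$, by recursion on $r$. For a set $S'$ of $r-1$ users, let
\begin{equation}\label{eq:B}
B_j(S')=\E\Big[\sum_{l\prec r}\frac{\beta_j(S'_l)}{l}\Big].
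\end{equation}
Here $S'_l$ consists of the first $l$ users in a uniformly random ordering of $S'$, and $\beta_j(S'_l)$ is the reserve returned by $\textsc{Solve}(S'_l)$. The expectation includes any randomness in these calls. In the first block the sum is empty.

$\textsc{Solve}(S)$ computes fees in one of two ways. With \emph{exact fees}, $f_{ij}=B_j(S\setminus\{i\})$. With \emph{sampled fees}, $f_{ij}$ is the mean of $Q$ independent samples of the sum in \eqref{eq:B} for $S'=S\setminus\{i\}$. The procedure then returns a solution $(x,\alpha,\beta)$ of \eqref{eq:lp1}--\eqref{eq:lp3} with $h=h_r$, which exists by Lemma~\ref{lem:lp}. Every call uses fresh randomness and ignores the actual order of arrival.

\medskip
\noindent\textbf{ReserveAndFilter Algorithm.} Reject the first $r_0$ users. At step $r>r_0$, let $i$ be the arriving user and $S_r$ the set of the first $r$ users.
\begin{enumerate}
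\item Call $\textsc{Solve}(S_r)$. Denote its fees by $f^r$ and its output by $(x^r,\alpha^r,\beta^r)$, and let $X^r_j$ be the column sums of $x^r$.
\item User $i$ \emph{nominates} at most one basestation, choosing $j$ with probability $x^r_{ij}$.
\item Each basestation $j$ that is not nominated records a \emph{blank} with probability $(\rho-X^r_j)/(r-X^r_j)$. A nomination of $j$ or a blank at $j$ is called a \emph{tick} of $j$.
\item If $i$ nominates $j$ and this is the first tick of $j$ in the current block, offer $i$ to the filter of $j$. Reject $i$ unless it is offered and accepted.
\end{enumerate}

\subsection{Analysis}
Let $Z_j$ be the final average at basestation $j$. Let $\nu^r_j$ be the number of nominations of $j$ in blocks after the block of $r$.

\begin{lemma}\label{lem:station}
For every $j$,
\[
\E[Z_j]\ge\sum_{r>r_0}\frac1r\,\E\Big[h_r\sum_{i\in S_r}x^r_{ij}w_{ij}-\beta^r_j\nu^r_j\Big].
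\]
\end{lemma}
\begin{proof}
Condition on the random seeds of all calls to \textsc{Solve}, so that $x^r$ and $\beta^r$ are functions of $S_r$. Let $\F_r$ be generated by $S_r$ and by the arrivals, nominations and blanks after step $r$. Thus $\F_{r-1}\supseteq\F_r$.

Given $\F_r$, the user at step $r$ is uniform in $S_r$. So, given $\F_r$, user $i$ arrives at step $r$ and nominates $j$ with probability $x^r_{ij}/r$, and $j$ records a blank with probability $(\rho-X^r_j)/r$. These probabilities sum to the constant $\rho/r$. It follows by successive conditioning that the tick indicators of $j$ before step $r$ are distributed as $(\xi_l)_{r_0<l<r}$ and are jointly independent of $\F_{r-1}$.

Let $\sigma_r$ be the sequence of weights offered to $j$ in blocks after the block of $r$. It is $\F_r$-measurable, and $|\sigma_r|\le\nu^r_j$. Let $r_1<\dots<r_A$ be the steps at which $j$ has its first tick of a block, and put
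\[
\Phi_0=Z_j,\qquad \Phi_a=g(a,0;\sigma_{r_a})\quad(1\le a\le A).
\]
In words, $\Phi_a$ is the final average if the first $a$ of these ticks are replaced by users of weight zero. Since $\Phi_A=0$, we have $Z_j=\sum_{k=0}^{A-1}(\Phi_k-\Phi_{k+1})$.

Let $r=r_{k+1}$. If the tick at step $r$ is a blank, then $\Phi_k=g(k,0;\sigma_r)$. If it is a nomination by $i$, then $\Phi_k=g(k+1,w_{ij};\sigma_r)$, because a filter in state $(k,0)$ accepts every weight. Given $\F_{r-1}$, a tick at step $r$ satisfies $r=r_{k+1}$ with probability $p_{r,k}$. Consequently
\[
\E[Z_j]=\sum_{r>r_0}\sum_k\frac{p_{r,k}}r\,\E[\Delta_{r,k}],
\]
where $\Delta_{r,k}$ is the left side of \eqref{eq:filter} for $x=x^r$ and $\sigma=\sigma_r$. Only $k<r$ contributes, and $|\sigma_r|\le n-r$, so Lemma~\ref{lem:filter} applies. Sum over $k$, use \eqref{eq:lp1}, and average over the seeds.
\end{proof}

We now sum over the basestations. The total error in the fees at step $r$ is
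\[
\delta_r=\sum_{i\in S_r}\sum_j\big|f^r_{ij}-B_j(S_r\setminus\{i\})\big|.
\]

\begin{lemma}\label{lem:cancel}
The algorithm satisfies
\[
\E\Big[\sum_jZ_j\Big]\ge\Big(\frac\rho n\sum_{r>r_0}h_r\Big)\MWM(W)-2\sum_{r>r_0}\frac{\E[\delta_r]}r.
\]
\end{lemma}
\begin{proof}
Put $C^r_j=\sum_{l\prec r}\beta^l_j/l$. Condition on $S_{r-1}$, the user at step $r$, and that user's nomination. The order of $S_{r-1}$ remains uniform, and the earlier seeds remain independent with their original distribution. The conditional expectation of $C^r_j$ is therefore $B_j(S_{r-1})$. We use this fact twice.

First, exchanging the order of summation,
\begin{align*}
\sum_{l>r_0}\frac{\E[\beta^l_j\nu^l_j]}l&=\sum_{r>r_0}\E\big[\mathbf 1\{j\text{ is nominated at step }r\}\,C^r_j\big]\\
&=\sum_{r>r_0}\frac1r\,\E\Big[\sum_{i\in S_r}x^r_{ij}B_j(S_r\setminus\{i\})\Big].
\end{align*}
Together with Lemma~\ref{lem:station} and \eqref{eq:lp3}, this gives
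\begin{equation}\label{eq:dual}
\E\Big[\sum_jZ_j\Big]\ge\sum_{r>r_0}\frac1r\,\E\Big[\sum_{i\in S_r}\alpha^r_i+\sum_j\beta^r_j-\delta_r\Big].
\end{equation}
Fix a maximum-weight matching $M^*$ of $W$. By \eqref{eq:lp2} and nonnegativity,
\begin{multline}\label{eq:edges}
\sum_{i\in S_r}\alpha^r_i+\sum_j\beta^r_j\ge-\delta_r+\sum_{(i,j)\in M^*}\Big[\mathbf 1\{i\in S_r\}\big(\rho h_rw_{ij}-B_j(S_r\setminus\{i\})\big)\\
+\mathbf 1\{i\notin S_r\}\beta^r_j\Big].
\end{multline}

Second, fix $(i,j)\in M^*$ and let $t_i$ be the step at which $i$ arrives. Then
\begin{align*}
\sum_{r>r_0}\frac1r\,\E\big[\mathbf 1\{i\in S_r\}B_j(S_r\setminus\{i\})\big]
&=\sum_{r>r_0}\E\big[\mathbf 1\{t_i=r\}B_j(S_{r-1})\big]\\
&=\sum_{r>r_0}\E\big[\mathbf 1\{t_i=r\}C^r_j\big]\\
&\le\sum_{l>r_0}\frac1l\,\E\big[\mathbf 1\{i\notin S_l\}\beta^l_j\big].
\end{align*}
Thus the reserves that $j$ accumulates before $i$ arrives cover the fee on the edge $(i,j)$. When \eqref{eq:edges} is substituted in \eqref{eq:dual}, the terms involving $B_j$ and $\beta^r_j$ have a nonnegative sum. The lemma follows from $\Pr(i\in S_r)=r/n$.
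\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $K_r=\sum_{r_0<l<r}\xi_l$ and $t_0=r_0/n$. For $0\le v\le1$, Bernoulli's inequality gives $1-\rho v/l\ge(1-1/l)^{\rho v}$. Hence
\[
\E\Big[\frac1{1+K_r}\Big]=\int_0^1\prod_{l=r_0+1}^{r-1}\Big(1-\frac{\rho v}l\Big)dv\ge\int_0^1\Big(\frac{r_0}{r-1}\Big)^{\rho v}dv.
\]
The last expression decreases with $r$. Comparing the sum with an integral and substituting $t=t_0e^s$, we obtain
\begin{align}
\frac\rho n\sum_{r>r_0}\E\Big[\frac1{1+K_r}\Big]&\ge\int_{t_0}^1\!\int_0^1\rho\Big(\frac{t_0}t\Big)^{\rho v}dv\,dt
=t_0\int_0^{\ln(1/t_0)}\frac{e^s-e^{(1-\rho)s}}s\,ds\nonumber\\
&=t_0\sum_{d\ge1}\frac{(1-(1-\rho)^d)\,(\ln(1/t_0))^d}{d\cdot d!}.\label{eq:series}
\end{align}
This computation is valid for any $0<\rho\le1$ and $1\le r_0<n$. For our parameters its value is $\gamma$.

With probability at least $1-(b-1)/r_0$, no step before $r$ in the block of $r$ is active. This event is independent of the number of active steps in earlier blocks, and that number is at most $K_r$. Therefore
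\begin{equation}\label{eq:h}
\frac\rho n\sum_{r>r_0}h_r\ge\Big(1-\frac{b-1}{r_0}\Big)\gamma.
\end{equation}
With $b=1$ and exact fees, $\delta_r=0$. The first assertion now follows from Lemma~\ref{lem:cancel}, \eqref{eq:h} and \eqref{eq:hide}.

For the second assertion, let $D=\lceil4/\epsilon\rceil$. Pad $n$ to a multiple of $5D$, take $b=4r_0/D$, and use sampled fees with $Q=\lceil(4nm/\epsilon)^2\rceil$. The right side of \eqref{eq:h} is at least $(1-\epsilon)\gamma\ge\gamma-\epsilon/2$, since $\gamma<1/2$.

Every $x\in P_\rho$ is a fractional matching and $h_r\le1$, so \eqref{eq:lp3} bounds every reserve by $\MWM(W)$. Since $\sum_{r_0<l\le n}1/l\le\ln5<2$, each sample of the sum in \eqref{eq:B} lies in $[0,2\,\MWM(W)]$ and has standard deviation at most $\MWM(W)$. The samples are unbiased, because $B_j$ is defined from the same randomized procedure. Hence $\E[\delta_r]\le rm\,\MWM(W)/\sqrt Q$, and the error term in Lemma~\ref{lem:cancel} is at most $(\epsilon/2)\,\MWM(W)$.

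A call to \textsc{Solve} makes at most $n^2Q$ recursive calls, all for earlier blocks, so the recursion has depth at most $D$. Each call solves one linear program of polynomial size, and encoding lengths grow polynomially at each of the at most $D$ levels. For fixed $\epsilon$ the running time is therefore polynomial, counting a coin toss with rational bias as one operation. Finally, $\gamma-0.0003>0.4785>1/2.09$, and \eqref{eq:mwm} gives the stated ratio.
\end{proof}

\emph{Discussion:} The number of later nominations of a basestation may be strongly correlated with the weight it already holds, and the proof never bounds this correlation. Each nomination instead pays in expectation for the damage it causes. The only price of this arrangement is the factor $\rho=8/9$ used in Lemma~\ref{lem:lp}. We show next that \eqref{eq:series} with $\rho=1$ and the best $t_0$ is a limit for all algorithms.

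\section{Lower Bound on the Competitive Ratio}
\label{sec:lower}
Define
\begin{equation}\label{eq:cstar}
c^*=\max_{s\ge0}\ e^{-s}\sum_{d\ge1}\frac{s^d}{d\cdot d!}=0.51735\ldots,
\end{equation}
so that $1/c^*=1.9329\ldots$. The maximum is attained at $s^*\approx1.503$, and we put $\tau=e^{-s^*}$. The constant $c^*$ appears in \cite{TV} as a guarantee for two identical basestations.

\subsection{Arbitrary number of basestations}
\begin{theorem}\label{thm:lower}
For every fixed $m\ge2$,
\[
\liminf_{n\to\infty}\eta^*(n,m)\ge\frac{m}{(m-1)\,c^*}.
\]
This holds even if each user has a positive weight to at most one basestation.
\end{theorem}

To prove the theorem, consider the following selection game. A set of $R$ distinct positive integers is presented in uniformly random order. A randomized online rule knows $R$, sees the integers, and may accept any of them on arrival. A \emph{record} is an integer larger than all earlier ones. The score is $1/(k+1)$ if the largest integer is accepted after exactly $k$ other records were accepted, and is $0$ if the largest integer is not accepted. The next lemma is proved in the Appendix.

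\begin{lemma}\label{lem:game}
There is an absolute constant $C$ such that, for every $R$ and every rule, some set of $R$ integers has expected score at most $c^*+C/R$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Fix $R$ and an algorithm $\A$ for $n$ users, where $n$ is large. For a set $I$ of $R$ positive integers and a basestation $j$, let $W(I,j)$ contain, for each $v\in I$, one user with weight $(R+1)^v$ to $j$. All other entries are zero. Put $w=(R+1)^{\max I}$. Since $m\ge2$, the offline optimum is $w$. The positive weights other than $w$ sum to at most $w/R$.

Choose $j$ uniformly at random, and let $z=\lfloor\sqrt n\rfloor$. Let $G$ be the event that the first $z$ rows to arrive are zero. It fails with probability at most $Rz/n$. On $G$, let $j_1$ be the basestation with the most users after step $z$, with ties broken by index. Since $\A$ has seen only zeros, $\Pr(j=j_1\mid G)=1/m$. If $j=j_1$, then $j$ holds at least $z/m$ users, and the utility is at most $2wm/z$.

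Now condition on $G$ and $j\ne j_1$. This event depends only on $j$, the random bits of $\A$ and the set of positions of the nonzero rows. It involves neither $I$ nor the relative order of those rows. We can therefore define a rule for the selection game without knowing $I$: sample these three objects from their conditional distribution, simulate $\A$, and accept an integer when its user is allocated to $j$. The utility of $\A$ is at most $w$ times the score of this rule, plus $w/R$.

Choose $I$ by Lemma~\ref{lem:game}. Then
\[
\frac{\E[TS_\A(W(I,j))]}{w}\le\frac{Rz}n+\frac{2m}z+\frac{m-1}m\Big(c^*+\frac{C+1}R\Big)
\]
on average over $j$, and hence for some fixed $j$. Let $n\to\infty$ and then $R\to\infty$.
\end{proof}

\subsection{Two basestations}
When no user is wanted by two visible basestations, the threshold rule of \cite{TV} meets this lower bound.

\begin{theorem}\label{thm:two}
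For arbitrary weights, $\lim_{n\to\infty}\eta^*(n,2)=2/c^*=3.865\ldots$. For every fixed $m\ge2$, if each user has a positive weight to at most one basestation, the optimal competitive ratio tends to $m/((m-1)c^*)$ as $n\to\infty$.
\end{theorem}
\begin{proof}
The lower bounds are Theorem~\ref{thm:lower}. For the upper bounds, hide a random basestation $j_0$ and reject the first $r_0=\lceil\tau n\rceil$ users. Allocate a later user $i$ to $j\ne j_0$ if $w_{ij}$ is positive and is the largest entry of column $j$ seen so far, with ties broken by labels. In both settings there is at most one such $j$. Reject all other users.

Given that the best user of column $j$ arrives at step $r$, the record indicators of that column at steps $l<r$ are independent with means $1/l$. By \eqref{eq:series} with $\rho=1$ and $t_0\to\tau$, basestation $j$ earns at least $(c^*-o(1))\max_iw_{ij}$ in expectation. Sum over $j\ne j_0$ and apply \eqref{eq:hide} and \eqref{eq:mwm}.
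\end{proof}

\section{Conclusions}
Under random arrivals, time-sharing allocation admits a better guarantee than its reduction to online matching provides. For every $m\ge2$ and large known $n$, the optimal competitive ratio lies between $1.93\,m/(m-1)$ and $2.09\,m/(m-1)$, and its limit is determined for $m=2$. We have not determined the exact constant for arbitrary weights and $m\ge3$. It also remains open whether a comparable ratio can be achieved with a practical running time.

\appendices
\section{Proof of Lemma~\ref{lem:game}}
We first remove the dependence on numerical values with Ramsey's theorem, as in \cite{MSM,CDFS,EFGT}. We then bound a linear program of the kind introduced in \cite{BJS}.

\subsection{Reduction to a linear program}
Let $A$ be a set of $r\le R$ integers, and let $0\le k\le R$. Suppose the first $r$ arrivals are the elements of $A$ in uniformly random order. Let $q_{r,k}(A)$ be the probability that exactly $k$ records are accepted in these steps. For $r\ge1$, let $a_{r,k}(A)$ be the probability, given that $\max A$ comes last, that it is accepted after exactly $k$ other accepted records. With $a_{r,-1}=0$,
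\begin{gather*}
0\le a_{r,k}(A)\le q_{r-1,k}(A\setminus\{\max A\}),\\
q_{r,k}(A)=\frac1r\sum_{v\in A}q_{r-1,k}(A\setminus\{v\})+\frac{a_{r,k-1}(A)-a_{r,k}(A)}r.
\end{gather*}
The expected score on a set $I$ is $R^{-1}\sum_{r,k}\E[a_{r,k}(A_r)]/(k+1)$, where $A_r$ is a uniformly random $r$-subset of $I$ containing $\max I$.

Ramsey's theorem states that, for any finite colouring of the $r$-subsets of an infinite set, some infinite subset has all its $r$-subsets of one colour. Applying it finitely many times gives, for each $\delta>0$, an infinite set of integers on which each function $q_{r,k}$ and $a_{r,k}$ varies by at most $\delta$. Choose one value of each function on this set, and let $\delta\to0$ along a subsequence on which all these values converge. The limits $q_{r,k},a_{r,k}$ satisfy $q_{0,0}=1$, $\sum_kq_{r,k}=1$ and
\begin{equation}\label{eq:flow}
0\le a_{r,k}\le q_{r-1,k},\qquad q_{r,k}=q_{r-1,k}+\frac{a_{r,k-1}-a_{r,k}}r.
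\end{equation}
The infimum over $I$ of the expected score is at most $R^{-1}\sum_{r,k}a_{r,k}/(k+1)$. It suffices to bound this sum by $c^*+O(1/R)$.

\subsection{A potential function}
For $k\ge0$, let
\[
U_k(s)=\sum_{d\ge1}\frac{s^d}{d!\,(k+d)},\qquad\text{so that}\qquad U_k'=\frac1{k+1}+U_{k+1}.
\]
The derivative of $e^{-s}U_0$ is $e^{-s}(1-(U_0-U_1))$, and $U_0-U_1$ increases from $0$ to $\infty$. So $s^*$ is the unique solution of $U_0-U_1=1$. Since $U_0-U_1\ge s/2+s^2/12$, we have $s^*<1.6$.

For $0\le s\le s^*$ and all $k$,
\begin{equation}\label{eq:U}
0\le(k+1)(U_k-U_{k+1})=\sum_{d\ge1}\frac{s^d}{d!}\cdot\frac{k+1}{(k+d)(k+d+1)}\le1.
\end{equation}
For $k=0$ this follows from the choice of $s^*$. For $k\ge1$, the last fraction is at most $1/3$ when $d=1$ and at most $1/6$ when $d\ge2$, so the sum is at most $(e^s-1+s)/6<1$.

Define $V_k(t)=tU_k(\ln(1/t))$ for $\tau\le t\le1$. For $0\le t<\tau$, put $V_0(t)=c^*$, and put $V_k(t)=V_k(\tau)+\tau-t$ for $k\ge1$. These functions are continuous, and $V_k(1)=0$. Writing $[y]^+=\max(y,0)$, we claim that for $0<t\le1$ with $t\ne\tau$,
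\begin{equation}\label{eq:super}
-V_k'(t)\ge[J_k(t)]^+,\qquad\text{where }J_k(t)=\frac1{k+1}+\frac{V_{k+1}(t)-V_k(t)}t.
\end{equation}
For $t>\tau$, differentiation gives $-V_k'=J_k$, which is nonnegative by \eqref{eq:U}. For $t<\tau$ and $k=0$, we have $V_0(t)-V_1(t)=t$, so both sides vanish. For $t<\tau$ and $k\ge1$, the left side is $1$ and $V_{k+1}\le V_k$. This proves \eqref{eq:super}.

Each $V_k$ is nonincreasing, and $J_k\le1$. On either side of $\tau$, the second derivative of $V_k$ is bounded uniformly in $k$. Hence
\begin{equation}\label{eq:disc}
V_k\Big(\frac{r-1}R\Big)-V_k\Big(\frac rR\Big)\ge\frac1R\Big[J_k\Big(\frac rR\Big)\Big]^+-\epsilon_r,
\end{equation}
where $\epsilon_r=1/R$ for the at most two intervals $[(r-1)/R,r/R]$ that contain $\tau$, and $\epsilon_r=O(1/R^2)$ otherwise.

Put $\Psi_r=\sum_kq_{r,k}V_k(r/R)$. By \eqref{eq:flow} and \eqref{eq:disc},
\[
\Psi_r+\frac1R\sum_k\frac{a_{r,k}}{k+1}=\sum_k\Big[q_{r-1,k}V_k\Big(\frac rR\Big)+\frac{a_{r,k}}RJ_k\Big(\frac rR\Big)\Big]\le\Psi_{r-1}+\epsilon_r.
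\]
Sum over $r=1,\dots,R$. Since $\Psi_0=c^*$, $\Psi_R=0$ and $\sum_r\epsilon_r=O(1/R)$, the lemma follows.\hfill$\square$

\end{document}
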